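# The structure of policy jumps in infinite-horizon discrete-continuous dynamic programming with one asset and finitely many shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the structure of policy discontinuities in infinite-horizon dynamic programs with one bounded continuous asset, finitely many discrete options and finitely many shock values. Payoffs are smooth, concave and supermodular, and satisfy curvature conditions that reduce to $\beta R<1$ in savings models. We assume that tied options never imply the same marginal value of assets, and show that this holds on an open and dense set of payoffs. The value function is then a strongly concave $C^1$ function plus a sum of upward kinks. The policy moves at the slope implied by the Euler equation with discrete choices held fixed, and otherwise only by jumps. Every jump is inherited from a change of option finitely many periods ahead, and the total size inherited from $n$ periods ahead decays geometrically. The number of jumps larger than $\varepsilon$ is $O(\varepsilon^{-\alpha})$ for a model-dependent $\alpha<1$. The result is sharp in two respects. One tangential tie can make the value function smooth and strictly convex, and no single $\alpha<1$ serves for all models.

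**Key words:** dynamic programming, discrete-continuous choice, upper envelope, endogenous grid method

## 1 Introduction

Models of retirement, housing and lumpy investment combine a continuous asset with discrete choices. Their value functions are not concave, so the endogenous grid method of Carroll (2006) returns sub-optimal solutions of the Euler equation along with the optimal ones. Fella (2014), Iskhakov et al. (2017), Druedahl and Jørgensen (2017) and Dobrescu and Shanker (2022) give methods for removing them.

The fast upper-envelope scan (FUES) of Dobrescu and Shanker rests on a geometric picture. The value function is the upper envelope of concave functions, one for each plan of future discrete choices. It bends upward only where two of them cross, and the policy jumps there. Between crossings the policy has bounded slope.

With finitely many plans this picture is natural. With an infinite horizon there are uncountably many, and an envelope of uncountably many concave functions can be smooth and convex. Dobrescu and Shanker assume that the policies of distinct plans stay a fixed distance apart. They close by asking for a formal account of policy discontinuities when there are infinitely many plans.

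Our contribution is such an account for models with one bounded asset and finitely many options and shock values. Payoffs satisfy Assumption 1 below, which covers standard savings models with $\beta R<1$. In place of a separation between plans we impose a condition on the current period alone: tied options must imply different marginal values of assets (Assumption 2). With a common utility function and interest rate, this means that they prescribe different consumption. Theorem 1 then gives the exact decomposition

$$V''=-Q(x)\,dx+\sum_z k(z)\,\delta_z,\qquad k(z)>0,\qquad \sum_z k(z)^\alpha<\infty\ \text{ for some }\alpha<1. \tag{1}$$

Here $Q$ is bounded and bounded away from zero. It solves the recursion obtained by differentiating the Euler equation with the discrete choices held fixed. So the accumulation of future discrete choices creates neither smooth convexity nor a Cantor part: all non-concavity lies in kinks. The theorem also locates every kink and shows that the contribution of choices $n$ periods ahead decays geometrically.

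We also show that Assumption 2 is generic (Proposition 1) and cannot be dropped (Section 2.3). The sum in (1) need not be finite. On open sets of models the jumps are dense, and $\alpha$ may have to be arbitrarily close to one (Proposition 2).

The paper builds on the distinction between primary and secondary kinks in Iskhakov et al. (2017), and on the result of Clausen and Strub (2020) that an optimizing agent does not choose an upward kink. Liu and Iskhakov (2026) describe the policy completely in finite-horizon deterministic models with piecewise-affine solutions. For infinite horizons, Lopes and Oliveira (2014) give conditions for finitely many smooth pieces when all controls are discrete. Cordiano et al. (2026) give such conditions for piecewise-affine control, along with an example having infinitely many pieces. Fischer and Christensen (2019) and Berger (2025) find dense kinks in stopping and switching problems. To our knowledge, (1) has not been established for any general class of discrete-continuous programs in which kinks can be dense.

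In the broader literature, the absence of a Cantor part recalls the theorem of Ambrosio and De Lellis (2004) for conservation laws. The mechanism here is different, and it also identifies the absolutely continuous part. We use weighted sums over the branches of a piecewise monotone map, as in Keller (1985) and Baladi and Keller (1990). The new step is to bound these sums using optimality. Each branching of the optimal plan leaves a kink, and a Lipschitz value function with curvature bounded below has only a finite total amount of kink.

Section 2 presents three applications. Section 3 states the general problem and gives the proofs. Section 4 concludes.

## 2 Illustrative applications

### 2.1 Application 1: Infinite horizon retirement choice

An agent holds assets $x\in[0,1]$, chooses next period's assets $y\in[0,1]$, and consumes $c=Rx+e-y$. Utility is $\log c$ and $0<\beta R<1$. A worker's income $e>0$ follows a finite Markov chain. The worker either continues to work at utility cost $\delta$, or retires permanently on a positive pension.

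At an asset level where the worker changes option, the value function has a kink. One period earlier the agent avoids this level, so savings jump across it. This creates a new kink, and the process repeats along every income history.

For almost every $\delta$, Proposition 1 and Theorem 1 show that this process accounts for all the non-concavity. On each interval where the current option is constant, consumption is the sum of a Lipschitz function with slope bounded away from zero and a series of downward jumps.

### 2.2 Application 2: Infinite horizon housing choice

In the model of Fella (2014), the agent picks a house from a finite list in every period and pays a cost to move. We take income to be a positive finite Markov chain, utility to be logarithmic in consumption, assets to be bounded, and $\beta R<1$.

Recurring choices create the main difficulty. A kink of size $k$ in the expected continuation value contributes at most $\beta Rk$ to today's kinks *for each option that reaches it*. With $H$ house sizes, the resulting bound on total size grows by the factor $H\beta R$ per period, which exceeds one in usual calibrations. It therefore allows ever more numerous and ever smaller kinks to merge into a convex region.

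Theorem 1 excludes this under Assumption 2. The assumption holds for almost every choice of utility costs attached to state-option pairs, provided all transition probabilities are below $(1-\beta)/\beta$. In particular, it can always be obtained by adding an arbitrarily small taste shock with finitely many values.

### 2.3 Application 3: A convex envelope without kinks

The merging just described can occur. Let $x,y\in[-1,1]$ and $\beta=1/2$. There are no shocks, and there are two options with payoffs

$$F^\pm(x,y)=\tfrac12x^2-\tfrac14y^2-\tfrac12(y-2x\pm1)^2 .$$

Here $F_{xx}=-3$, $F_{xy}=2$ and $F_{yy}=-3/2$, so both payoffs are strongly concave and Assumption 1 holds. Since

$$F^\pm(x,y)+\beta\cdot\tfrac12y^2=\tfrac12x^2-\tfrac12(y-2x\pm1)^2,$$

the value function is $V(x)=x^2/2$. The policy is $y=2x-1$ for $x>0$ and $y=2x+1$ for $x<0$.

Thus $V$ is strictly convex and has no kink. The options tie only at $x=0$, where both have $F_x=0$, so Assumption 2 fails at exactly one state. The construction uses the inverse method of Boldrin and Montrucchio (1986). The mechanism resembles time averaging (Ljungqvist and Sargent, 2006), in which a sequence of discrete choices imitates a continuous one.

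## 3 Theoretical foundations

### 3.1 The general discrete-continuous problem

The state is $(x,s)\in[0,1]\times S$, with $S$ finite. The agent chooses an option $d$ from a nonempty finite set $D(s)$, and next period's assets $y\in[0,1]$. Write $i=(s,d)$. The payoff is $F^i(x,y)$, and the next discrete state is $s'$ with probability $P^i(s')$. For $\beta\in(0,1)$, the value function is the unique bounded solution of

$$V(x,s)=\max_{d\in D(s)}v^{(s,d)}(x),\qquad v^i(x)=\max_{y\in[0,1]}\{F^i(x,y)+\beta W^i(y)\}, \tag{2}$$

where $W^i=\sum_{s'}P^i(s')V(\cdot,s')$. We drop the index $i$ when it is clear.

**Assumption 1.** *Each $F^i$ is $C^3$ and concave on $[0,1]^2$, with $0<\beta F^i_{xy}<-F^i_{yy}$. In addition, one of the following holds on $[0,1]^2$:*

*(a) every $F^i$ has a negative definite Hessian;*

*(b) every $F^i$ satisfies $F^i_y<0$ and $\beta F^i_x<-F^i_y$.*

**Assumption 2.** *If $(d,y)$ and $(d',y')$ are both optimal at $(x,s)$ and $d\ne d'$, then $F_x^{(s,d)}(x,y)\neq F_x^{(s,d')}(x,y')$.*

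**Remark 1 (savings models).** Let $F^i=u_i(R_ix+e_i-y)-\delta_i$ with $0<\beta R_i<1$. Suppose $u_i$ is $C^3$ on $(0,\infty)$, $u_i'>0>u_i''$ and $u_i(0+)=-\infty$. Suppose also that each $s$ has an option with $e_i>0$. Then $V$ is bounded, so for small $c_0>0$ any choice with consumption at most $c_0$ yields less than $\inf V$. Replace $u_i$ on $(-\infty,c_0)$ by a $C^3$ extension with $u_i'>0>u_i''$. This changes neither $V$ nor the optimal choices, and Assumption 1(b) holds.

Both assumptions are in force until the end of Section 3.4. Fix $\rho<1$ such that $\beta F_{xy}\le-\rho F_{yy}$ and, in case (b), $\beta F_x\le-\rho F_y$. Taking maxima over $i$, $x$ and $y$, put

$$\bar Q=\max(-F_{xx}),\qquad \bar M=\max\frac{F_{xy}}{-F_{yy}}.$$

The letter $C$ denotes constants that depend only on the model. Let $\sigma^i_-(x)$ and $\sigma^i_+(x)$ be the smallest and largest maximizers defining $v^i(x)$, and let

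$$G^i(x)=[\sigma^i_-(x),\sigma^i_+(x)].$$

When this interval is not a point, it is the interval across which the policy jumps. A *tie* is a state at which two options are optimal.

The first three items of the following claim are standard (Topkis, 1978; Milgrom and Segal, 2002; Clausen and Strub, 2020).

**Claim 1.**

1. *The functions $v^i$, $W^i$ and $V(\cdot,s)$ are Lipschitz, and become convex on adding $\bar Qx^2/2$.*
2. *If $x<x'$, then $\sigma_+(x)\le\sigma_-(x')$. Every selection of maximizers has left and right limits $\sigma_-(x)$ and $\sigma_+(x)$ at $x$, and $v'(x\pm)=F_x(x,\sigma_\pm(x))$.*
3. *If $y\in(0,1)$ is a maximizer for $v^i(x)$, then each $V(\cdot,s')$ with $P^i(s')>0$ is differentiable at $y$, and*
$$F_y(x,y)+\beta W'(y)=0. \tag{3}$$
*Each $y\in(0,1)$ belongs to $G^i(x)$ for at most one $x$.*
4. *There are finitely many ties.*

*Proof.* Item 1 holds uniformly for the functions $F^i(\cdot,y)$, and is preserved by adding constants and taking maxima and averages.

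In item 2, monotonicity follows from $F_{xy}>0$. Limits of maximizers are maximizers, which identifies the one-sided limits. The envelope theorem gives the derivatives.

For item 3, item 1 shows that the left derivative of each $V(\cdot,s')$ is at most its right derivative. At an interior maximum the objective satisfies the reverse inequality. This gives differentiability and (3). If $y\in(0,1)$ lies in $G(x)\cap G(x')$ with $x<x'$, then $y=\sigma_+(x)=\sigma_-(x')$. So (3) holds at both $x$ and $x'$, contradicting $F_{xy}>0$.

For item 4, suppose ties between two fixed options accumulate at $x$ from one side. Both options are then optimal at $x$, and their values have the same derivative from that side. By item 2 this contradicts Assumption 2. ∎

Away from ties, the optimal option is unique and locally constant.

**Definition 1.** A *switch* is a tie $(x,s)$, with $0<x<1$, at which the optimal options on the two sides differ. Let $B$ be the set of switches. A *cell* is a connected component of $((0,1)\times S)\setminus B$. The *kink size* is $k(x,s)=V'(x+,s)-V'(x-,s)\ge0$, and a *kink* is a state with $0<x<1$ and $k>0$.

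By Claim 1 and Assumption 2, there is $\kappa>0$ with $k\ge\kappa$ on $B$. There are finitely many cells, say $N$. We regard a cell $I$ as an open interval labelled by its discrete state. One pair $i(I)$ is optimal throughout $I$.

Select this pair on each cell, and any optimal pair at the finitely many remaining states. Call the selection $i(x,s)$, and define the policy by $\sigma(x,s)=\sigma_+^{i(x,s)}(x)$.

For a cell $I$ with pair $i$, the set $Y_I=(0,1)\cap\bigcup_{x\in I}G^i(x)$ is an interval, possibly empty. Define the nondecreasing map

$$g_I:Y_I\to I,\qquad g_I(y)=x\iff y\in G^i(x).$$

This is the endogenous grid map, made constant across each interval that the policy skips.

### 3.2 Curvature with the discrete choices held fixed

For $q:[0,1]\times S\to[0,\bar Q]$, write $q^i=\sum_{s'}P^i(s')q(\cdot,s')$ and define

$$(\mathcal Rq)(x,s)=-F_{xx}-\mathbb 1_{\{0<\sigma<1\}}\frac{F_{xy}^2}{\beta q^i(\sigma)-F_{yy}}. \tag{4}$$

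Here $i=i(x,s)$ and $\sigma=\sigma(x,s)$, and derivatives are evaluated at $(x,\sigma)$. Formally, (4) comes from differentiating the Euler and envelope conditions when next period's value has second derivative $-q$.

Write $\operatorname{Var}$ for pointwise total variation in $x$, summed over $s$. For a function defined only on the cells, we sum over cells.

**Definition 2.** A bounded function $f$ is *tame* if there are $C,p>0$ such that, for each $\eta\in(0,1]$, some $f_\eta$ satisfies $\sup|f-f_\eta|\le\eta$ and $\operatorname{Var}f_\eta\le C\eta^{-p}$.

**Claim 2.** *The operator $\mathcal R$ has a unique fixed point $Q$ with values in $[0,\bar Q]$. It is the uniform limit of both $\mathcal R^n0$ and $\mathcal R^n\bar Q$. It is bounded away from zero, and it is tame, with approximants taking values in $[0,\bar Q]$.*

*Proof.* Concavity gives $-F_{xx}\ge F_{xy}^2/(-F_{yy})>0$. So $\mathcal R$ preserves functions with values in $[0,\bar Q]$. It is monotone and concave in $q$.

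*Part 1: some $\mathcal R^j0$ is bounded away from zero.* In case (a), take $j=1$.

In case (b), let $\psi(x,s)=-F_y(x,\sigma(x,s))$, which lies between two positive constants. Suppose $y=\sigma(x,s)$ is interior. By (3), the envelope condition at $(y,s')$, and $\beta F_x\le-\rho F_y$,

$$\psi(x,s)\le\rho\sum_{s'}P^i(s')\,\psi(y,s').$$

So $\psi$ grows by a factor of at least $1/\rho$ along some transition of positive probability. From every state, a bounded number of such transitions therefore leads to a state with $\sigma\in\{0,1\}$.

At that state $\mathcal Rq=-F_{xx}$, which is bounded away from zero. At a state with interior $y=\sigma(x,s)$,

$$(\mathcal Rq)(x,s)\ge F_{xy}^2\Big(\frac1{-F_{yy}}-\frac1{\beta q^i(y)-F_{yy}}\Big)\ge C^{-1}q(y,s')\qquad\text{if }P^i(s')>0.$$

Since $\mathcal R^n0$ increases with $n$, Part 1 follows.

*Part 2: convergence.* We use the argument of Du (1990). The operator $T=\mathcal R^j$ is monotone and concave, and $T0\ge\epsilon\bar Q$ for some $\epsilon\in(0,1)$. If $T^n0\ge t\,T^n\bar Q$ with $t\in[0,1]$, then

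$$T^{n+1}0\ge t\,T^{n+1}\bar Q+(1-t)T0\ge\big(t+(1-t)\epsilon\big)T^{n+1}\bar Q .$$

Hence $0\le T^n\bar Q-T^n0\le(1-\epsilon)^n\bar Q$. The monotone sequences $\mathcal R^n0$ and $\mathcal R^n\bar Q$ thus converge uniformly, at a geometric rate, to a common limit $Q\ge\epsilon\bar Q$. This limit is a fixed point, and every fixed point lies between the two sequences.

*Part 3: tameness.* On each cell $\sigma$ is monotone. So $\{0<\sigma<1\}$ is an interval there, and composition with $\sigma$ does not increase variation. The two terms in (4), without the indicator, are Lipschitz in $(x,\sigma,q^i(\sigma))$. Hence $\operatorname{Var}\mathcal Rq\le C(1+\operatorname{Var}q)$, and $\operatorname{Var}\mathcal R^n0$ grows at most exponentially. Take $Q_\eta=\mathcal R^n0$ with $n=O(1+\log(1/\eta))$. ∎

### 3.3 How non-concavity propagates

Let $D$ denote the distributional derivative on $(0,1)$. For Borel $q$ with values in $[0,\bar Q]$, define the finite signed measures

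$$E^q_s=DV'(\cdot,s)+q(\cdot,s)\,dx .$$

We call $E=E^Q$ the *excess curvature*. Our aim is to show that it consists of atoms.

For a family of measures $\mu=(\mu_s)$, write $\mu^i=\sum_{s'}P^i(s')\mu_{s'}$. Write $g_*\nu$ for the image of a measure $\nu$ under a map $g$, and $\|\mu\|$ for the total mass of a nonnegative family.

**Claim 3.** *We have $E\ge0$. There is a tame function $w$ on the cells, with $0<w_0\le w\le\rho$ for a constant $w_0$, such that on each cell $I$ with state $s$ and pair $i$,*

$$E_s=w\cdot(g_I)_*E^i. \tag{5}$$

*Proof.* Fix $I$ and write $g=g_I$. Let $I^*$ be the set of $x\in I$ at which $G(x)$ is a single point. Its complement in $I$ is countable.

*Part 1: points without a jump.* For any $q$ as above, put $m=g_*(E^q)^i$. We show that

$$E^{\mathcal Rq}_s=\frac{\beta F_{xy}}{\beta q^i(\sigma)-F_{yy}}\;m\qquad\text{on }I^*. \tag{6}$$

On each of the intervals $\{\sigma_+=0\}$ and $\{\sigma_-=1\}$, the policy is constant and both sides vanish. The rest of $I^*$ lies in the open interval $I'=\{x\in I:G(x)\subset(0,1)\}$.

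For $x<x'$ in $I'$, Claim 1 gives $g^{-1}((x,x'])=(\sigma(x),\sigma(x')]$. The Euler equation holds at both endpoints, so

$$\beta m((x,x'])=F_y(x,\sigma(x))-F_y(x',\sigma(x'))+\beta\int_{\sigma(x)}^{\sigma(x')}q^i(y)\,dy .$$

That is, $\beta m=-D[F_y(\cdot,\sigma(\cdot))]+\beta g_*(q^i\,dy)$ on $I'$.

Now restrict these measures to $I^*$. We have $g_*(dy)=D\sigma$ on $I'$, and $y=\sigma(g(y))$ whenever $g(y)\in I^*$. Off the jump set of a function of bounded variation, the ordinary chain rule holds for its composition with a $C^1$ function (Ambrosio et al., 2000, Theorem 3.96). Therefore, on $I^*\cap I'$,

$$\beta m=(\beta q^i(\sigma)-F_{yy})\,D\sigma-F_{xy}\,dx,\qquad DV'=F_{xx}\,dx+F_{xy}\,D\sigma . \tag{7}$$

Eliminating $D\sigma$ gives (6).

*Part 2: positivity.* Claim 1 gives $E^{\bar Q}\ge0$. If $E^q\ge0$, then $E^{\mathcal Rq}\ge0$ on each $I^*$ by (6). At each of the countably many remaining points its mass is $k\ge0$. By induction $E^{\mathcal R^n\bar Q}\ge0$ for all $n$, and Claim 2 gives $E\ge0$.

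*Part 3: the weight.* Put

$$h(x,y)=\frac{\beta F_{xy}(x,y)}{\beta Q^i(y)-F_{yy}(x,y)}.$$

This function is at most $\rho$ and is bounded away from zero. On $I^*$ let $w(x)=h(x,\sigma(x))$. Then (5) holds on $I^*$, by (6) with $q=Q$.

Now let $G=G(x)=[y_-,y_+]$ with $y_-<y_+$. By Claim 1, $k(x)=\int_GF_{xy}(x,y)\,dy$. Write $f=F(x,\cdot)+\beta W$. The measure $E^i$ has no atom at an interior endpoint of $G$, so

$$\beta E^i(G\cap(0,1))=f'(y_+-)-f'(y_-+)+\int_G(\beta Q^i-F_{yy})\,dy .$$

Both endpoints maximize $f$. Hence $f'(y_+-)-f'(y_-+)\ge0$, with equality if $G\subset(0,1)$.

Define $w(x)=k(x)/E^i(G\cap(0,1))$. Then (5) holds at $x$, and $0<w(x)\le\rho$. Unless $G$ contains $0$ or $1$, which happens for at most two jumps in each cell,

$$w(x)=\int_{G(x)}h(x,y)\,\nu_x(dy), \tag{8}$$

where $\nu_x$ is the probability measure with density proportional to $\beta Q^i-F_{yy}$. Formula (8) also holds on $I^*$, with $\nu_x$ a point mass. In particular, $w$ is bounded away from zero.

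*Part 4: tameness.* Define $h_\eta$ by replacing $Q$ with $Q_\eta$ in $h$. Define $w_\eta$ by (8) with $h_\eta$ and the same $\nu_x$, and let $w_\eta=w$ at the finitely many exceptional points. Then $|w-w_\eta|\le C\eta$.

Take non-exceptional points $x_1<\dots<x_n$ in $I$ and any $y_j\in G(x_j)$. The $y_j$ are nondecreasing, so

$$\sum_j|h_\eta(x_{j+1},y_{j+1})-h_\eta(x_j,y_j)|\le C(1+\operatorname{Var}Q_\eta).$$

Integrate against $\nu_{x_1}\otimes\dots\otimes\nu_{x_n}$. The exceptional points add at most a constant, so $\operatorname{Var}w_\eta\le C(1+\operatorname{Var}Q_\eta)$. ∎

Define a linear operator $L$ on nonnegative families of measures by setting $L\mu=w\cdot(g_I)_*\mu^{i(I)}$ on each cell $I$, and $L\mu=0$ on $B$. Let $E_B$ be the restriction of $E$ to $B$. Claim 3 says that $E=E_B+LE$. Iterating and using $E\ge0$, we obtain

$$E=\sum_{j<n}L^jE_B+L^nE,\qquad\sum_{j\ge0}\|L^jE_B\|\le\|E\|<\infty . \tag{9}$$

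### 3.4 Proof that only kinks remain

It remains to show that $L^nE\to0$. In Application 3 the weight is $1/2$ almost everywhere and the number of plans doubles each period, so the excess curvature reproduces itself. The next claim shows that this is impossible when every switch is a kink.

**Claim 4.** *There are $C$ and $r<1$ such that $\|L^n\mu\|\le Cr^n\|\mu\|$ for all $n$ and all $\mu\ge0$.*

*Proof.* *Part 1: a sum over itineraries.* An *itinerary* of length $n$ is a sequence

$$\omega=(s_0,I_0,s_1,\dots,I_{n-1},s_n),$$

where $I_t$ is a cell with state $s_t$. Put $P(\omega)=\prod_{t<n}P^{i(I_t)}(s_{t+1})$.

A *chain* of $\omega$ is a sequence $(x_0,\dots,x_n)$ in $(0,1)$ with $x_{t+1}\in Y_{I_t}$ and $x_t=g_{I_t}(x_{t+1})$. It may pass through asset levels that the policy skips. Its *weight* is $\prod_{t<n}w(x_t,s_t)$. We consider only itineraries that have a chain and satisfy $P(\omega)>0$.

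A chain is determined by $x_n$, and $x_0$ is a nondecreasing function of $x_n$. Let $A(\omega)$ be the set of initial points of the chains, and $J(\omega)$ the set of their final points. Extending $\omega$ by a cell $I$ replaces $J(\omega)$ with $g_I^{-1}(J(\omega))$. By induction, $J(\omega)$ is an interval.

Iterating the definition of $L$ gives

$$\|L^n\mu\|=\sum_{|\omega|=n}P(\omega)\int_{J(\omega)}\prod_{t<n}w(x_t,s_t)\;\mu_{s_n}(dx_n). \tag{10}$$

Let $w(\omega)\le\rho^n$ be the supremum of the weights of the chains of $\omega$, and put

$$Z_n=\sum_{|\omega|=n}P(\omega)\,w(\omega).$$

Then $\|L^n\mu\|\le Z_n\|\mu\|$. Splitting an itinerary in two shows that $Z_{n+j}\le Z_nZ_j$. It therefore suffices to prove $\sum_nZ_n<\infty$, since then some $Z_j$ is less than one.

*Part 2: few itineraries have an uneven weight.* Let $f$ have finite variation on the cells. We first show that, for $j\ge1$,

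$$\sum_{|\omega|=j}P(\omega)\operatorname{Var}\big(f(\cdot,s_0);A(\omega)\big)\le\operatorname{Var}f . \tag{11}$$

For $j=1$ this holds because $A(\omega)\subset I_0$ and transition probabilities sum to one.

Now extend $\omega$ by a cell $I$ and a state $s'$. The set $A(\omega,I,s')$ is a subset of $A(\omega)$ that does not depend on $s'$. If $I$ lies to the left of another cell $\tilde I$, monotonicity shows that every point of $A(\omega,I,\cdot)$ is at most every point of $A(\omega,\tilde I,\cdot)$. So the variations over these sets add up to at most the variation over $A(\omega)$. Summing over $s'$ shows that the left side of (11) is nonincreasing in $j$.

Apply (11) to the approximants $w_\eta$ of Definition 2. If $w$ oscillates by more than $3\eta$ on $A(\omega)$, then $w_\eta$ has variation more than $\eta$ there. The sum of $P(\omega)$ over such itineraries of any given length is therefore at most $C\eta^{-p-1}$.

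Choose $\theta\in(0,1)$ so that $\rho_1=\rho\,\theta^{-p-1}<1$. Call an itinerary of length $j\ge1$ *rough* if $w$ oscillates by more than $3\theta^j$ on $A(\omega)$. Taking $\eta=\theta^j$ gives

$$\sum_{|\omega|=j,\ \omega\text{ rough}}P(\omega)\,w(\omega)\le C_1\rho_1^{\,j}. \tag{12}$$

Fix an integer $m$, to be chosen below. Call an itinerary *even* if none of its final segments of length greater than $m$, including the itinerary itself, is rough. Split each of the other itineraries at the start of a rough final segment. By (12),

$$\sum_{|\omega|=n,\ \omega\text{ not even}}P(\omega)\,w(\omega)\le C_1\sum_{m<j\le n}\rho_1^{\,j}Z_{n-j}. \tag{13}$$

For two chains of an even itinerary, the factors $w(x_{n-j},s_{n-j})$ differ by at most $3\theta^j$ when $j>m$. The ratio of their weights is thus at most

$$K_m=w_0^{-m}\exp\frac{3}{w_0(1-\theta)},$$

which does not depend on $n$.

*Part 3: each branching leaves a kink.* Call $\omega$ *branching* if $J(\omega)$ contains a switch of the state $s_n$. One chain of $\omega$ then ends at that switch, where $E_B$ has mass at least $\kappa$. If $\omega$ is also even, this chain has weight at least $w(\omega)/K_m$. By (10),

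$$\sum_{|\omega|=n,\ \omega\text{ even and branching}}P(\omega)\,w(\omega)\le\frac{K_m}{\kappa}\|L^nE_B\|. \tag{14}$$

*Part 4: summation.* If $\omega$ is not branching, the interval $J(\omega)$ lies in one cell. Its one-step extensions then contribute at most $\rho P(\omega)w(\omega)$ to $Z_{n+1}$. The extensions of a branching itinerary contribute at most $NP(\omega)w(\omega)$. By (13) and (14),

$$Z_{n+1}\le\rho Z_n+NC_1\sum_{m<j\le n}\rho_1^{\,j}Z_{n-j}+\frac{NK_m}{\kappa}\|L^nE_B\|.$$

The constant $C_1$ does not depend on $m$. Choose $m$ so large that $\rho_2=\rho+NC_1\sum_{j>m}\rho_1^{\,j}<1$. Summing over $n<T$ and using (9), we obtain

$$(1-\rho_2)\sum_{n\le T}Z_n\le Z_0+\frac{NK_m}{\kappa}\|E\|$$

for every $T$. Hence $\sum_nZ_n<\infty$. ∎

To state the main result, let $B_0=B$. Let $B_{n+1}$ be the set of states $(x,s)$, lying in a cell with pair $i$, for which some $(y,s')\in B_n$ has $y\in G^i(x)$ and $P^i(s')>0$. These are the states that inherit a switch from $n+1$ periods ahead.

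**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $Q$ be the fixed point of (4).*

1. *For each $s$,*
$$DV'(\cdot,s)=-Q(\cdot,s)\,dx+\sum_zk(z,s)\,\delta_z .$$
*Thus $V(x,s)-\sum_zk(z,s)\max\{x-z,0\}$ is strongly concave and has a Lipschitz derivative.*

2. *On each cell, with pair $i$,*
$$D\sigma=\lambda\,dx+\sum_z|G^i(z)|\,\delta_z,\qquad\lambda=\mathbb 1_{\{0<\sigma<1\}}\frac{F_{xy}}{\beta Q^i(\sigma)-F_{yy}}\in[0,\bar M].$$
*The policy jumps exactly at the kinks in the cell, and $k(z,s)=\int_{G^i(z)}F_{xy}(z,y)\,dy$.*

3. *The set of kinks is $\bigcup_nB_n$. Moreover $k=\sum_nk_n$, where $k_n\ge0$ is positive exactly on the finite set $B_n$, and $\sum_{z,s}k_n(z,s)\le Cr^n$ for some $r<1$.*

4. *There is $\alpha\in(0,1)$ with $\sum_{z,s}k(z,s)^\alpha<\infty$. In particular, the number of kinks or policy jumps larger than $\varepsilon$ is $O(\varepsilon^{-\alpha})$.*

*Proof.* By (9) and Claim 4, $E=\sum_nL^nE_B$. Since $w>0$, the measure $L^nE_B$ consists of one positive atom at each point of $B_n$. Call these masses $k_n$. This proves items 1 and 3.

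For item 2, the measure $E_s$ now vanishes on $I^*$. By (5), so does $(g_I)_*E^i$. The first identity in (7), with $q=Q$, gives $D\sigma=\lambda\,dx$ on $I^*\cap I'$. On the rest of $I^*$ both sides vanish. The statements about jumps follow from Claim 1.

For item 4, each point of $B_n$ gives at most one point of $B_{n+1}$ in each cell. So $|B_n|\le|B|N^n$. Subadditivity of $t^\alpha$ and Hölder's inequality give

$$\sum_{z,s}k^\alpha\le\sum_n\sum_{B_n}k_n^\alpha\le\sum_n(|B|N^n)^{1-\alpha}(Cr^n)^\alpha .$$

This is finite when $N^{1-\alpha}r^\alpha<1$, which holds for $\alpha<1$ close to one. Within cells, policy jumps are comparable to kink sizes by item 2, and there are only finitely many switches. ∎

The theorem justifies the two geometric tests used by FUES, when they are applied to points of the exact solution. It also bounds what a grid can miss.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix $s$.*

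1. *If three points on the graph of $V(\cdot,s)$ make a left turn, there is a kink between the outer two.*

2. *Fix $M>\bar M$ and a uniform grid of step $\Delta$. Among the closed grid intervals contained in a cell, flag those on which $\sigma$ rises by more than $M\Delta$. Every flagged interval contains a jump. There are $O(\Delta^{-\alpha})$ flagged intervals, and the jumps in the interiors of the unflagged ones have total size $O(\Delta^{1-\alpha})$.*

3. *For some $\nu>0$, the function $V(\cdot,s)$ is uniformly within $O(n^{-2-\nu})$ of a piecewise quadratic function with $n$ pieces.*

*Proof.* On an interval without kinks $V$ is concave, which gives item 1.

For item 2, let $a_j$ be the total jump in the $j$th interval, excluding its left endpoint. Then $\sum_ja_j^\alpha\le C$. A flagged interval has $a_j>(M-\bar M)\Delta$, which bounds their number. An unflagged interval has $a_j\le M\Delta$, so $a_j\le(M\Delta)^{1-\alpha}a_j^\alpha$.

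For item 3, let $p$ be the tameness exponent of $Q$ and put $\eta=n^{-1/(p+1)}$. The function

$$x\mapsto x+\sum_{z\le x}k(z,s)^\alpha+\eta^p\operatorname{Var}(Q_\eta(\cdot,s);[0,x])$$

is nondecreasing and bounded independently of $n$. Cut $[0,1]$ into at most $n$ intervals so that it rises by at most $C/n$ on the interior of each. Each interior has length $O(1/n)$ and total kink size $O(n^{-1/\alpha})$, and $Q$ oscillates there by $O(\eta)$. Integrating the formula in Theorem 1(1) twice gives an error of $O(n^{-1-1/\alpha}+n^{-2}\eta)$. ∎

### 3.5 Proof that Assumption 2 is generic

A *strategy* $\pi$ from $s$ assigns a choice $(d,y)$ to each finite history of discrete states beginning at $s$. Strategies form a compact metrizable space in the product topology.

For a family $\varphi=(\varphi^i)$ of $C^1$ functions, put

$$\Phi(x,\pi)=\mathbb E^\pi\sum_{n\ge0}\beta^n\varphi^{i_n}(x_n,x_{n+1}),\qquad x_0=x .$$

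This is continuous in $(x,\pi)$. Only its first term depends on $x$, so it is $C^1$ in $x$ with a derivative bounded uniformly in $\pi$. The same is true of the value of $\pi$. We call the $x$-derivative of that value the *marginal value* of $\pi$. It equals $F_x$ at the first choice.

**Claim 5.** *Consider $C^1$ payoffs $F+\sum_jt_j\varphi_j$. The coefficients $t_j$, finite or countable in number, are independent and uniform on nondegenerate compact intervals, and $\sum_j\max|t_j|\,\|\varphi_j\|_{C^1}<\infty$. Almost surely, any two strategies that are optimal at the same state and have the same marginal value there also have the same $\Phi_j$ for every $j$.*

*Proof.* Fix $j$. By compactness, the set of parameters at which two such strategies have values of $\Phi_j$ at least $1/n$ apart is closed. By Fubini's theorem we may therefore fix all coefficients except $t=t_j$. Write the value of a strategy as $U(x,\pi)+t\Phi(x,\pi)$.

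Fix $s$, rationals $a<b$, and a closed interval $K\subset[0,1]$ with rational endpoints. Let $\Pi^-$ be the set of strategies with $\Phi\le a$ on $K$, and $\Pi^+$ the set with $\Phi\ge b$ on $K$. Suppose both are nonempty, and put

$$f^\pm(x,t)=\sup_{\pi\in\Pi^\pm}\{U(x,\pi)+t\Phi(x,\pi)\}.$$

These functions are locally Lipschitz on $K\times\mathbb R$, and $f^+-f^-$ increases in $t$ at rate at least $b-a$. Its zero set is therefore the graph of a Lipschitz function $\tau:K\to\mathbb R$. The function $H(x)=f^\pm(x,\tau(x))$ is also Lipschitz.

Let $K_0$ consist of the endpoints of $K$, the points where $\tau$ or $H$ is not differentiable, and the points where $\tau'=0$. The set $\tau(K_0)$ has measure at most $\int_{K_0}|\tau'|=0$.

Suppose $t\notin\tau(K_0)$, and suppose $\pi^\pm\in\Pi^\pm$ are both optimal at $x\in K$, with marginal values $p^\pm$. Then $t=\tau(x)$, so $x\notin K_0$. Each function $U(\cdot,\pi^\pm)+\tau(\cdot)\Phi(\cdot,\pi^\pm)$ lies below $H$ and touches it at $x$. Differentiating,

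$$p^-+\tau'(x)\Phi(x,\pi^-)=H'(x)=p^++\tau'(x)\Phi(x,\pi^+).$$

Since $\tau'(x)\ne0$, we get $p^-\ne p^+$.

Any two strategies with different $\Phi$ at a state are covered by one of the countably many choices of $(s,a,b,K)$. ∎

**Proposition 1.**

1. *For fixed $\beta$ and transition probabilities, Assumption 2 holds on a relatively open and dense subset, in the $C^3$ topology, of the payoffs satisfying Assumption 1.*

2. *Let Assumption 1 hold, and let every $P^i(s')$ be less than $(1-\beta)/\beta$. Then the payoffs $F^i-\delta_i$ satisfy Assumption 2 for almost every vector of constants $(\delta_i)$.*

3. *The model of Section 2.1 satisfies Assumption 2 for almost every $\delta$.*

*Proof.* *Item 1.* If payoffs converge in $C^1$, their value functions converge uniformly, and limits of optimal choices are optimal. By compactness, failure of Assumption 2 is a closed condition.

For density, let $\varphi_j$ run over the families that equal $-x^n$, with $n\ge0$, for one pair $i$ and vanish for the other pairs. Take $t_j\in[0,\epsilon_j]$, with $\sum_j\epsilon_j\|\varphi_j\|_{C^3}$ arbitrarily small. The perturbation is concave and small, so Assumption 1 persists. Choose coefficients for which the conclusion of Claim 5 holds. Moments determine a finite measure on $[0,1]$. So optimal strategies from the same state with equal marginal values have the same discounted occupation measure of $(i_n,x_n)$.

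Suppose Assumption 2 fails at $(x,s)$ for the choices $(d,y)$ and $(d',y')$. Take two stationary optimal policies that make these respective choices at $(x,s)$. Their marginal values there agree. The first gives $((s,d),x)$ occupation mass at least one, while the second gives it none. This is a contradiction.

*Item 2.* Apply Claim 5 with one family for each pair $i$, equal to $-1$ on that pair and zero on the others. A strategy that begins with $i=(s,d)$ has $\Phi_i\le-1$. One that begins with another option has

$$|\Phi_i|\le\sum_{n\ge1}\beta^n\Pr(s_n=s)<1.$$

So their marginal values differ whenever both are optimal.

*Item 3.* Let $\varphi=-1$ on all pairs in which the agent continues to work, and zero on the others. Continuing gives $\Phi\le-1$ and retiring gives $\Phi=0$. Apply Claim 5. ∎

The condition on probabilities in item 2 can always be met by adding to $s$ an i.i.d. label with more than $\beta/(1-\beta)$ equally likely values. Letting the costs depend slightly on the label gives the taste shock mentioned in Section 2.2.

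### 3.6 Sharpness of the exponent

**Proposition 2.** *For each $\alpha_0\in(0,1)$, there are a discount factor, a finite set of options and a nonempty $C^3$-open set of deterministic payoffs with the following properties. Assumptions 1(a) and 2 hold, the policy jumps are dense, and $\sum_zk(z)^{\alpha_0}=\infty$.*

*Proof.* We use the asset interval $[-1,1]$ and one discrete state. Choose $\ell>3$ with $\ell/3>(6\ell)^{\alpha_0}$, and let $\beta=1/(2\ell^2)$. Choose finitely many points $x_d$ such that every $x$ is within $1/(4\ell)$ of one of them. Put

$$F^d(x,y)=-\tfrac12(y-\xi)^2-\tfrac12\xi^2,\qquad\xi=\ell(x-x_d).$$

Then $F_{xx}=-2\ell^2$, $F_{xy}=\ell$ and $F_{yy}=-1$. So Assumption 1(a) holds and $\beta\bar Q=1$.

Choosing the nearest $x_d$ and $y=\xi$ in every period shows that $-1/16\le V\le0$. The choices $y=\pm1$ give $F^d\le-1/4$, so they are never optimal.

On a small $C^3$ neighborhood of these payoffs, optimal choices remain interior and $F_{xy}/(\beta\bar Q-F_{yy})\ge\ell/3$. By Proposition 1, Assumption 2 holds on a nonempty open subset of this neighborhood. For those models, Theorem 1 and (8) give

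$$\lambda\ge\ell/3,\qquad w\ge\beta\ell/3=1/(6\ell).$$

Let $J\subset(-1,1)$ be an interval disjoint from $B_0\cup\dots\cup B_{n-1}$, with $n\ge1$. It lies in one cell. The interval $\bigcup_{x\in J}G(x)\subset(-1,1)$ has length at least $(\ell/3)|J|$ and is disjoint from $B_0\cup\dots\cup B_{n-2}$. By induction, $|J|\le2(\ell/3)^{-n}$.

So the kinks are dense, and all but finitely many of them lie in cells and are therefore policy jumps. Moreover, $B_0\cup\dots\cup B_{n-1}$ has at least $(\ell/3)^n-1$ points, each with kink size at least $\kappa(6\ell)^{-n}$. Hence

$$\sum_zk(z)^{\alpha_0}\ge\kappa^{\alpha_0}\big((\ell/3)^n-1\big)(6\ell)^{-n\alpha_0}\longrightarrow\infty .$$

∎

## 4 Conclusion

For generic models with one bounded asset and finitely many shocks that satisfy Assumption 1, the geometric picture behind the upper-envelope scan holds at an infinite horizon. The value function is concave apart from its kinks, and each kink comes from a switch finitely many periods ahead. Jumps need not be finite in number or bounded below in size. Their sizes are, however, summable to a power below one, so a fine grid finds almost all of their total size in a vanishing share of its intervals.

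These results describe the exact solution. They do not show that a particular scan classifies every candidate point correctly. They also do not cover continuously distributed shocks, including logit taste shocks, or more than one continuous asset. The proof uses the order of the real line in the propagation formula and in the count of itineraries, and we do not know whether (1) has an analogue with two assets.
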